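# A short proof of consistency of the estimated optimal weights for the conditional expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leorato, Peracchi and Tanase estimate the conditional expected shortfall by a weighted sum of conditional quantiles, with weights that minimize an estimated variance under an estimated bias constraint. We give an elementary proof of their theorem that these weights are consistent. As in the original, the grid of quantiles is fixed, the quantile estimates are $\sqrt T$-consistent, the sandwich covariance estimate is consistent, the optimal weights are unique, and the tolerance on the constraint vanishes more slowly than $T^{-1/2}$. A single argument covers nonnegative and signed weights. It rests on the fact that a convex set which contains the center of a sphere, and does not meet the sphere, lies inside it.

*Keywords:* expected shortfall, quantile regression, convex optimization, estimated constraints, consistency.

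## 1. Introduction

Quantile regression (Koenker and Bassett [4]) offers a natural route to risk measures that depend on covariates. Let $Y_t$ be the return on an asset, $X_t$ a vector of $k$ predictors, and $Q(p\,|\,x)$ the $p$th quantile of $Y_t$ given $X_t=x$. The conditional expected shortfall at level $\alpha\in(0,1)$ is

$$\tau(\alpha\,|\,x)=\frac1\alpha\int_0^\alpha Q(p\,|\,x)\,\mathrm dp .$$

Peracchi and Tanase [9] estimate it by averaging estimated quantiles over a grid. Leorato, Peracchi and Tanase [5], henceforth LPT, allow unequal weights, chosen to minimize the asymptotic variance without changing the estimand. These weights are unknown, so LPT solve a sample problem in which the constraint on the estimand holds only up to a tolerance.

Their main result, Theorem 5, states that the solution is consistent on a fixed grid, under the conditions recalled in Section 2. Its proof occupies most of their appendix and has two unrelated halves. For nonnegative weights it uses a bracketing entropy bound, a modified argmax theorem and a limit of random feasible sets. For signed weights it splits the sample problem into countably many problems with equality constraints, solves each in closed form, and controls the resulting inverse matrices and eigenvalues.

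In this paper we replace both halves with one argument. Consider the weights that are feasible in the sample and whose estimated variance is no larger than that of the true optimum. They form a convex set. With probability tending to one, this set contains the true optimum and misses any given sphere around it. It then lies inside the sphere, and so does every solution of the sample problem.

The ingredients are known. Checking a convex problem on a sphere is the device of Lemma 2 in Hjort and Pollard [3], the closest antecedent of our proof; see also Theorem 2.7 of Newey and McFadden [7]. Those results concern a nonrandom domain. We accommodate the random constraint by taking the maximum of the objective gap and the constraint violation, known in optimization as the improvement function (Sagastizábal and Solodov [10]).

Perturbed constraints have a large literature of their own. Daniel [1] studies the stability of positive definite quadratic programs. Guigues et al. [2] and Lew et al. [6] relax estimated constraints in sample average approximation, and Oliveira and Thompson [8] use convexity to localize solutions under random constraints. For a different weighting problem, Vilfort [11] projects the sample and population solutions on each other's feasible sets. Our contribution is a direct proof of LPT's theorem that invokes none of these results and none of LPT's.

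Section 2 sets out the population and sample problems. Section 3 states the consistency results. Section 4 draws a consequence for the shortfall estimator, and Section 5 concludes. The two theorems are proved in the appendix.

## 2. Optimal weights and their estimates

Fix a covariate value $x$ and a grid $0<p_1<\dots<p_I\le\alpha$. Let $\mathbf Q$ be the vector with entries $Q(p_i\,|\,x)$, and let $\hat{\mathbf Q}$ be its estimate from a sample of size $T$. Write $\boldsymbol\imath$ for the vector of ones and $\mathbf u=\boldsymbol\imath/I$ for the uniform weights. The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated matrix norm.

The target is $\tau_0=\mathbf u^\top\mathbf Q$, and the estimator with weights $\mathbf w$ is $\hat\tau(\mathbf w)=\mathbf w^\top\hat{\mathbf Q}$. Let $\mathbf V$ be the asymptotic covariance matrix of $\hat{\mathbf Q}$ and $\hat{\mathbf V}$ its estimate. The asymptotic variance and bias of $\hat\tau(\mathbf w)$, and their sample counterparts, are

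$$
\begin{aligned}
M(\mathbf w)&=\mathbf w^\top\mathbf V\mathbf w, & B(\mathbf w)&=(\mathbf w-\mathbf u)^\top\mathbf Q,\\
\hat M(\mathbf w)&=\mathbf w^\top\hat{\mathbf V}\mathbf w, & \hat B(\mathbf w)&=(\mathbf w-\mathbf u)^\top\hat{\mathbf Q}.
\end{aligned}
$$

**Definition 1.** *Given a closed convex set $\mathcal K\subseteq\mathbb R^I$ and a tolerance $r_T>0$, the optimal weights solve*

$$\min\{M(\mathbf w):\ \mathbf w\in\mathcal K,\ B(\mathbf w)=0\},\tag{2.1}$$

*and the estimated weights solve*

$$\min\{\hat M(\mathbf w):\ \mathbf w\in\mathcal K,\ |\hat B(\mathbf w)|\le r_T\}.\tag{2.2}$$

LPT consider two choices of $\mathcal K$, the simplex and the hyperplane containing it:

$$\mathcal K_+=\{\mathbf w:\ \mathbf w\ge0,\ \boldsymbol\imath^\top\mathbf w=1\},\qquad \mathcal K_\pm=\{\mathbf w:\ \boldsymbol\imath^\top\mathbf w=1\}.$$

The corresponding feasible sets in (2.1) are their $\mathcal W$ and $\overline{\mathcal W}$. Their theorem assumes the conditions of their Theorem 1 and Corollary 1, together with a rate for the tolerance. What we use of these assumptions is the following.

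**C.1** The vector $\sqrt T(\hat{\mathbf Q}-\mathbf Q)$ converges in distribution to $\mathcal N(0,\mathbf V)$.

**C.2** The entries of $\mathbf V$ are

$$V_{ij}=[\min(p_i,p_j)-p_ip_j]\;x^\top\mathbf J_i^{-1}\mathbf D\,\mathbf J_j^{-1}x,\tag{2.3}$$

where $\mathbf D$ and the $\mathbf J_i$ are symmetric positive definite $k\times k$ matrices. The entries of $\hat{\mathbf V}$ are given by the same formula, with $\hat{\mathbf D}=T^{-1}\sum_tX_tX_t^\top$ and symmetric matrices $\hat{\mathbf J}_i$ that converge in probability to $\mathbf D$ and $\mathbf J_i$ respectively.

**C.3** $r_T\to0$ and $r_T\sqrt T\to\infty$.

Formula (2.3) is the sandwich covariance for a correctly specified linear quantile model. Consistency of $\hat{\mathbf J}_i$ is the sense in which LPT require their density estimate to be consistent. If some $\hat{\mathbf J}_i$ is singular, which has vanishing probability, we set $\hat{\mathbf V}=\mathbf 0$.

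## 3. Consistency of the estimated weights

The first result does not depend on how the quantiles are estimated. It allows $\mathcal K$ to be unbounded and $\mathbf V$ to be singular.

**Theorem 1.** *Let $\mathcal K$ be closed and convex, and suppose that:*

*(i) Problem (2.1) has a unique solution $\mathbf w^*$.*

*(ii) $\hat{\mathbf V}$ is positive semidefinite and converges in probability to $\mathbf V$.*

*(iii) $r_T\to0$ and $\|\hat{\mathbf Q}-\mathbf Q\|=o_P(r_T)$.*

*Then, for every $\varepsilon>0$, with probability tending to one, problem (2.2) has a solution and all its solutions $\hat{\mathbf w}$ satisfy $\|\hat{\mathbf w}-\mathbf w^*\|<\varepsilon$.*

In particular, any measurable choice of solution is consistent. The usual approach to such a statement is to show that the solutions are bounded, study the limit of the feasible sets, and then extract subsequences or apply an argmin theorem. Our proof needs none of these steps, and it uses no Lagrange multipliers or matrix inverses. It compares the two problems only at $\mathbf w^*$ and on one sphere.

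The next result is LPT's Theorem 5.

**Theorem 2.** *Suppose that C.1–C.3 hold.*

*(i) If $\mathbf w^*$ is the unique solution of (2.1) for $\mathcal K_+$, the estimated weights for $\mathcal K_+$ satisfy $\|\hat{\mathbf w}^*-\mathbf w^*\|=o_P(1)$.*

*(ii) If $\overline{\mathbf w}^*$ is the unique solution of (2.1) for $\mathcal K_\pm$, the estimated weights for $\mathcal K_\pm$ satisfy $\|\hat{\overline{\mathbf w}}{}^*-\overline{\mathbf w}^*\|=o_P(1)$.*

*Moreover, both solutions exist and are unique whenever $x\ne0$.*

Uniqueness in part (ii) is not an added restriction. LPT assert it when defining $\overline{\mathbf w}^*$, and the last sentence of the theorem proves it for $x\neq0$. At $x=0$ the linear model gives $\mathbf Q=\mathbf 0$ and $\mathbf V=\mathbf 0$, so all weights in $\mathcal K$ are optimal.

In part (i), LPT's statement asks that $\mathbf w^*$ be the unique minimizer over $\overline{\mathcal W}$, where $\mathcal W$ appears to be meant. Since $\mathbf w^*\in\mathcal W\subseteq\overline{\mathcal W}$, our version covers both readings. Convergence in their maximum norm follows from convergence in the Euclidean norm.

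## 4. The shortfall estimator with estimated weights

LPT's Corollary 2 states that the shortfall estimator remains consistent when the weights are estimated. We recover it with a rate, which is exact whenever the bias constraint raises the minimal variance.

**Corollary 1.** *Under the conditions of Theorem 1, let $\hat{\mathbf w}$ be a measurable solution of (2.2). Then $\hat\tau(\hat{\mathbf w})-\tau_0=O_P(r_T)$. If in addition $M(\mathbf y)<M(\mathbf w^*)$ for some $\mathbf y\in\mathcal K$, then $|\hat\tau(\hat{\mathbf w})-\tau_0|/r_T\to1$ in probability.*

The first claim follows from $|\hat B(\hat{\mathbf w})|\le r_T$ and

$$\hat\tau(\hat{\mathbf w})-\tau_0=\hat B(\hat{\mathbf w})+\mathbf u^\top(\hat{\mathbf Q}-\mathbf Q)=\hat B(\hat{\mathbf w})+o_P(r_T).$$

For the second, Theorem 1 gives $\hat M(\mathbf y)<\hat M(\hat{\mathbf w})$ with probability tending to one. On this event, by convexity, every step from $\hat{\mathbf w}$ toward $\mathbf y$ stays in $\mathcal K$ and lowers $\hat M$. If $|\hat B(\hat{\mathbf w})|<r_T$, a small step would also be feasible, contradicting optimality. Hence $|\hat B(\hat{\mathbf w})|=r_T$, and the claim follows from the same display.

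In this second case C.3 implies that $\hat\tau(\hat{\mathbf w})$ is not $\sqrt T$-consistent. Consistency of the weights therefore does not by itself give the estimator the asymptotic variance $M(\mathbf w^*)$ attained with known weights.

## 5. Conclusions

We have proved both parts of LPT's consistency theorem, under their assumptions, by one convexity argument. On a fixed grid, the argument needs only a unique optimum, a consistent positive semidefinite covariance estimate, and a vanishing tolerance that dominates the error in the quantiles. Grids that grow with the sample size are not covered, either here or in the original theorem.

## Appendix A.

### Proof of Theorem 1

Define

$$
\begin{aligned}
G(\mathbf w)&=\max\{M(\mathbf w)-M(\mathbf w^*),\ |B(\mathbf w)|\},\\
\hat G(\mathbf w)&=\max\{\hat M(\mathbf w)-\hat M(\mathbf w^*),\ |\hat B(\mathbf w)|-r_T\},
\end{aligned}
$$

and let $\mathcal C=\{\mathbf w\in\mathcal K:\hat G(\mathbf w)\le0\}$. This set is closed, and it is convex because $\hat{\mathbf V}$ is positive semidefinite.

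Since $B(\mathbf w^*)=0$, we have $\hat B(\mathbf w^*)=(\mathbf w^*-\mathbf u)^\top(\hat{\mathbf Q}-\mathbf Q)=o_P(r_T)$. So, with probability tending to one, $\mathcal C$ contains $\mathbf w^*$.

Let $\mathcal S=\{\mathbf w\in\mathcal K:\|\mathbf w-\mathbf w^*\|=\varepsilon\}$. A point of $\mathcal K$ with $G\le0$ solves (2.1) and hence equals $\mathbf w^*$. Thus the continuous function $G$ is positive on the compact set $\mathcal S$, and $G\ge\delta$ there for some constant $\delta>0$. With $\rho=\|\mathbf w^*\|+\|\mathbf u\|+\varepsilon$, every $\mathbf w\in\mathcal S$ satisfies

$$|\hat G(\mathbf w)-G(\mathbf w)|\le2\rho^2\|\hat{\mathbf V}-\mathbf V\|+\rho\|\hat{\mathbf Q}-\mathbf Q\|+r_T .$$

The right side is $o_P(1)$ and does not depend on $\mathbf w$. So, with probability tending to one, $\hat G>0$ on $\mathcal S$, that is, $\mathcal C$ misses $\mathcal S$.

On these two events the convex set $\mathcal C$ lies in the open ball of radius $\varepsilon$ around $\mathbf w^*$, since otherwise a segment in $\mathcal C$ starting at $\mathbf w^*$ would meet $\mathcal S$. In particular $\mathcal C$ is compact and nonempty, so $\hat M$ has a minimum on it. Any point that is feasible for (2.2) but outside $\mathcal C$ has $\hat M>\hat M(\mathbf w^*)$. The solutions of (2.2) are therefore exactly the minimizers of $\hat M$ on $\mathcal C$, and they lie in the ball. ∎

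### Proof of Theorem 2

By C.1 and C.3, $\|\hat{\mathbf Q}-\mathbf Q\|=O_P(T^{-1/2})=o_P(r_T)$. By C.2 and continuity of (2.3) in its matrices, $\hat{\mathbf V}\to\mathbf V$ in probability. Put $\mathbf b_i=\mathbf D^{1/2}\mathbf J_i^{-1}x$. Expanding the square shows that

$$\mathbf w^\top\mathbf V\mathbf w=\int_0^1\Big\|\sum_{i=1}^I w_i\mathbf b_i\,(\mathbb 1\{s\le p_i\}-p_i)\Big\|^2\,\mathrm ds.\tag{A.1}$$

The same identity with $\hat{\mathbf D}$ and $\hat{\mathbf J}_i$ shows that $\hat{\mathbf V}$ is positive semidefinite. Parts (i) and (ii) are now Theorem 1 with $\mathcal K=\mathcal K_+$ and $\mathcal K=\mathcal K_\pm$.

For the last assertion, let $x\ne0$, so that every $\mathbf b_i\ne\mathbf 0$. The step function inside the norm in (A.1) jumps by $-w_i\mathbf b_i$ at $p_i\in(0,1)$, so the integral vanishes only if $\mathbf w=\mathbf 0$. Hence $\mathbf V$ is positive definite. Both feasible sets in (2.1) are closed, convex and contain $\mathbf u$, so $M$ has exactly one minimizer on each. ∎
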